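\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Small Fields Suffice for High-Rate Exact-Repair Codes\\ with $d=k$ at the Corner Point Next to MSR}
\author{Claude}
\date{Autonomous unpublished manuscript}

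\begin{document}
\maketitle

\begin{abstract}
Exact-repair regeneration codes for $(n,k,d=k)$ distributed storage systems are considered at the corner point of the optimum tradeoff next to the minimum storage regenerating (MSR) point. The smallest integer parameters at this point are $(\alpha,\beta,F)=(k,k-1,k^2-1)$. Elyasi and Mohajer proved that such codes exist over large enough fields, and their later determinant codes use a field of size linear in $n$. It is shown here that, for all $n>k\geq 2$, the same parameters are achievable over every finite field of size at least $15(n-k)$. If $n\geq 18(n-k)^3(\log_2 n)^2$, they are achievable over \emph{every} finite field, including $\bF_2$. The repair data of these codes may depend on the set of helpers, and this freedom is essential. For $n\geq k+3$, a linear code at this point with helper-independent repair must store more than $k\log_2(n/2)$ bits per node, whereas the new binary codes store $k$ bits.
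\end{abstract}

\section{Introduction}
A distributed storage system (DSS) protects a file against node failures by keeping it in coded form. An $(n,k,d)$ regeneration code \cite{dimakis} spreads a file of $F$ symbols from $\bF_q$ over $n$ nodes, with $\alpha$ symbols per node. Any $k$ nodes determine the file, and a failed node is rebuilt from $\beta$ symbols sent by each of any $d$ other nodes. Under exact repair (ER), the rebuilt content must equal the lost one. This requirement makes the tradeoff between $\alpha$ and $\beta$ strictly worse than under functional repair \cite{tian433}.

For $d=k$ the ER tradeoff is now known. Its corner points were first achieved for $n=k+1$, by codes that work over any field \cite{layered,goparaju}. Elyasi and Mohajer \cite{source} then used a probabilistic argument to show that the corner point next to the MSR point, with
\begin{equation}
(\alpha,\beta,F)=(k,\;k-1,\;k^2-1),
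\label{eq:point}
\end{equation}
is achievable for every $n$, provided that $q$ is large enough. Their determinant codes \cite{det} achieve all the corner points for every $n$. Matching outer bounds were proved for linear codes in \cite{emt,prakash,duursma}, and recently for arbitrary codes in \cite{tian26}.

Much less is known about the field size. A determinant code is built on the generator matrix of an $[n,k]$ maximum distance separable (MDS) code, so its field grows linearly with $n$ when $2\leq k\leq n-2$. Cascade codes \cite{cascade} and moulin codes \cite{moulin} also use fields of size linear in $n$. One can always expand the symbols over a subfield, but over $\bF_2$ this multiplies $\alpha$ by about $\log_2 n$. The codes of \cite{raviv} work over any field, but they need large files and approach the extreme points of the tradeoff only asymptotically.

In this work we ask how far the condition ``$q$ is large enough'' in \cite{source} can be relaxed while the parameters \eqref{eq:point} are kept exactly. We show that the field size need only be linear in the number $n-k$ of redundant nodes, and that every field works once $k$ is large compared with $n-k$. To our knowledge, for a fixed $n-k\geq 3$, no codes with parameters \eqref{eq:point} and $q=o(n)$ were known before.

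The model of \cite{source} lets the repair data of a helper depend on the other helpers. For determinant codes this dependence was later removed at no cost \cite{dethi}. We show that in general its removal does have a cost: for linear codes at this corner point, helper-independent repair forces an MDS code, and hence a large alphabet.

The results are stated in Section~\ref{sec:result}. Section~\ref{sec:struct} reduces the construction to finding suitable labels for the nodes, and Section~\ref{sec:label} finds such labels over small fields. The main results are proved in Section~\ref{sec:proof}.

\section{The Model and Main Results}
\label{sec:result}
Throughout, $n>k=d\geq 2$, $r=n-k$, and $q$ is a prime power. The nodes are indexed by $I_n=\{1,\dots,n\}$. \emph{Data recovery} must be possible from every set of $k$ nodes. \emph{Node repair} must be possible for every failed node $f$ and every set $\cA\subseteq I_n\setminus\{f\}$ of $k$ helpers. Following \cite{dethi}, the repair is called \emph{helper-independent} if the data that node $j$ sends to node $f$ does not depend on $\cA$.

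Every such code satisfies the cut-set bound $F\leq(k-1)\alpha+\beta$, which \eqref{eq:point} meets with equality. The integer parameters with the same ratios as \eqref{eq:point} are
\begin{equation}
(\alpha,\beta,F)=\gamma\cdot(k,\;k-1,\;k^2-1),\qquad \gamma=1,2,\dots,
\label{eq:gamma}
\end{equation}
since $\gamma=\alpha-\beta$. Our main result achieves $\gamma=1$ over any prescribed field when the rate is high enough.

\begin{thm}
\label{thm:any}
There is a linear $(n,k,k)$ ER code over $\bF_q$ with parameters \eqref{eq:point} whenever
\begin{equation}
n\geq 2r^3\bigl(\lceil\log_q n\rceil+3\lceil\log_q r\rceil+1\bigr)^2.
\label{eq:cond}
\end{equation}
In particular, if $n\geq 18r^3(\log_2 n)^2$, such a code exists over every finite field.
\end{thm}

The second result has no restriction on the rate.

\begin{thm}
\label{thm:r}
For all $n>k\geq2$ and every prime power $q\geq 15(n-k)$, there is a linear $(n,k,k)$ ER code over $\bF_q$ with parameters \eqref{eq:point}.
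\end{thm}

The third result gives lower bounds on the field size.

\begin{thm}
\label{thm:lower}
Consider a linear $(n,k,k)$ ER code over $\bF_q$ with parameters \eqref{eq:gamma}, and let $Q=q^\gamma$.
\begin{enumerate}[(a)]
\item We have $n-k+1\leq (Q^k-1)/(Q-1)$.
\item If the repair is helper-independent and $n\geq k+3$, then $Q\geq\max(k+1,\,n-k)>n/2$.
\end{enumerate}
\end{thm}

For $k=2$ and $\gamma=1$, part (a) reads $q\geq n-k$. So, among conditions on $q$ that involve only $n-k$, the one in Theorem~\ref{thm:r} is best possible up to the constant. Part (b) gives the price of helper-independence in terms of the node size, which is $\alpha\log_2q$ bits.

\begin{cor}
\label{cor:size}
Let $r\geq3$ and $n\geq 18r^3(\log_2 n)^2$. Among linear $(n,k,k)$ ER codes with parameters of the form \eqref{eq:gamma}, over all finite fields, the smallest node size is exactly $k$ bits. Among those with helper-independent repair, it lies between $k(\log_2n-1)$ and $k\lceil\log_2n\rceil$ bits.
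\end{cor}

The constructions also cover the whole segment of the tradeoff characterized in \cite{source}, except for its MSR endpoint.

\begin{cor}
\label{cor:segment}
Assume \eqref{eq:cond} or $q\geq15(n-k)$. For all positive integers $\alpha,\beta$ with $(k-1)/k\leq\beta/\alpha<1$, there is a linear $(n,k,k)$ ER code over $\bF_q$ with the optimum file size $F=(k-1)\alpha+\beta$.
\end{cor}

\begin{remark}
The lengths in Theorem~\ref{thm:any} are large. For $q=2$ and $r=3$, condition \eqref{eq:cond} first holds at $n=26136$. Shorter examples come from Proposition~\ref{prop:lines}, which gives a $(240,237,237)$ code with parameters \eqref{eq:point} over $\bF_{16}$. With helper-independent repair, such a linear code needs $q\geq238$. We do not determine the largest $r$ for which a binary linear code with parameters \eqref{eq:point} exists. Theorems~\ref{thm:any} and~\ref{thm:lower} place it between $\Omega\bigl((k/\log^2k)^{1/3}\bigr)$ and $2^k-2$.
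\end{remark}

\section{Code Structure and Balanced Labelings}
\label{sec:struct}
We write $\bF=\bF_q$. Linearity and dimension refer to $\bF$ unless another field is named. Products, powers and traces of vectors are taken entrywise, and $\one$ is the all-ones vector. For vectors $c,w$ of length $n$ and $R\subseteq I_n$, we put $\ip{c}{w}=\sum_tc_tw_t$ and $w(R)=\sum_{t\in R}w_t$.

\subsection{Linear Codes}
As in \cite{source}, a linear $(n,k,k)$ ER code is an $F$-dimensional space $\cF$ with subspaces $\cW_1,\dots,\cW_n$ of dimension at most $\alpha$, which have the following properties for every $\cA\subseteq I_n$ with $|\cA|=k$.
\begin{itemize}
\item \emph{Data recovery:} $\sum_{j\in\cA}\cW_j=\cF$.
\item \emph{Node repair:} for each $f\notin\cA$ there are subspaces $\cS_j^f[\cA]\subseteq\cW_j$ of dimension at most $\beta$ such that $\cW_f\subseteq\sum_{j\in\cA}\cS_j^f[\cA]$.
\end{itemize}

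The lower bounds rest on the following variant of \cite[Proposition~1]{source}, which is proved in the Appendix.

\begin{prop}
\label{prop:struct}
Consider a linear $(n,k,k)$ ER code with parameters \eqref{eq:gamma}, and a set $\cB$ of $k+1$ nodes. For distinct $j,f\in\cB$, let
\[
\cS_j^f=\cS_j^f[\cB\setminus\{f\}],\qquad
\cT_j^f=\cW_j\cap\sum_{i\in\cB\setminus\{j,f\}}\cW_i .
\]
Then $\dim\cT_j^f=\gamma$, and
\[
\cW_j=\bigoplus_{f\in\cB\setminus\{j\}}\cT_j^f,\qquad
\cS_j^f=\bigoplus_{f'\in\cB\setminus\{j,f\}}\cT_j^{f'}.
\]
\end{prop}

For the constructions we describe a code by its space of parity checks, as is standard in the study of repair \cite{prakash,gw}.

\begin{prop}
\label{prop:dual}
Let $\cL$ be a space of dimension $r\alpha+1$ with linear maps $\pi_t:\cL\to\bF^\alpha$ for $t\in I_n$, and put $\cL_R=\bigcap_{t\in R}\ker\pi_t$. Suppose that
\begin{enumerate}[(A)]
\item for every $R\subseteq I_n$ with $|R|=r$, the space $\cL_R$ is one-dimensional, spanned by some $h_R$;
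\item for every $T\subseteq I_n$ with $|T|=r-1$, the $k+1$ vectors $h_{T\cup\{j\}}$, $j\notin T$, are linearly independent.
\end{enumerate}
Then there is a linear $(n,k,k)$ ER code with parameters $(\alpha,\alpha-1,k\alpha-1)$.
\end{prop}

\begin{proof}
The map $\pi=(\pi_1,\dots,\pi_n)$ is injective, because its kernel lies in every $\cL_R$, and these lines are not all equal. So $\cF=(\bF^\alpha)^n/\pi(\cL)$ has dimension $k\alpha-1$. Let $\cW_t$ be the image in $\cF$ of the $t$-th copy of $\bF^\alpha$.

\textbf{Data recovery:} Let $R=I_n\setminus\cA$. By (A) and a dimension count, $(\pi_t)_{t\in R}$ maps $\cL$ onto $(\bF^\alpha)^R$. Hence, modulo $\pi(\cL)$, every vector equals one supported on $\cA$.

\textbf{Node repair:} Let $T=I_n\setminus(\cA\cup\{f\})$. By the surjectivity just noted, $\dim\cL_T=\alpha+1$. By (B), some $\alpha$-dimensional subspace $\cH\subseteq\cL_T$ contains $h_{T\cup\{j\}}$ for all $j\in\cA$ but does not contain $h_{T\cup\{f\}}$. Then $\pi_f(\cH)=\bF^\alpha$, while $\dim\pi_j(\cH)\leq\alpha-1$ for $j\in\cA$. Let $\cS_j^f[\cA]$ be the image of $\pi_j(\cH)$ in $\cW_j$. For each $h\in\cH$, the images of $\pi_j(h)$ in $\cW_j$, $j\in\cA\cup\{f\}$, sum to zero. Therefore $\cW_f\subseteq\sum_{j\in\cA}\cS_j^f[\cA]$.
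\end{proof}

\begin{example}
\label{ex:basic}
Let $\alpha\geq k$ and $E=\bF_{q^\alpha}$. Suppose that any $k+1$ of the points $z_1,\dots,z_n\in E$ are affinely independent over $\bF$. Let $\cL$ consist of the polynomials $Z\in E[X]$ of degree at most $r$ whose coefficient of $X^r$ lies in $\bF$, and let $\pi_t(Z)=Z(z_t)$. Then (A) holds with $h_R=\prod_{t\in R}(X-z_t)$, and (B) holds because any $k+1$ of the polynomials $X-z_j$ are independent over $\bF$. Such points clearly exist if $r=1$. They also exist if $n\leq q$: take the coordinate vectors $(\lambda,\lambda^2,\dots,\lambda^\alpha)$ for $n$ distinct $\lambda\in\bF$.
\end{example}

\subsection{Balanced Labelings}
From now until Section~\ref{sec:proof}, let $r\geq2$ and $\rho=r-1$.

A violation of (B) is a nonzero coefficient vector $c\in\bF^n$ that vanishes on $T$. In Example~\ref{ex:basic} the equations on $c$ do not depend on $T$. They define a $\rho$-dimensional code, which has to be MDS. To avoid this, we let the fixed equations define a larger code, of dimension $(m+1)\rho$. Its words are indexed by the polynomials $g$ of degree less than $\rho$ over $\bF_{q^{m+1}}$, and $c_t$ is one of the $m+1$ coordinates of a value of $g$. The remaining $m\rho$ equations depend on $T$. They form a Vandermonde system over $\bF_{q^m}$ in the other $m$ coordinates of the values at $T$. In this way two Reed--Solomon codes, over extensions of consecutive degrees, replace the missing MDS code over $\bF$.

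Let $m\geq2$, $K=\bF_{q^m}$ and $K'=\bF_{q^{m+1}}$, and let $\Tr:K\to\bF$ be the trace. Fix an $\bF$-linear bijection $(\ell,\theta):K'\to\bF\times K$, and an $\bF$-linear injection $\iota:K\to K'$ with $\iota(1)=1$. Put
\[
G=\{g\in K'[X]:\deg g<\rho\},\qquad M=\dim_\bF G=(m+1)\rho .
\]
A \emph{label} is a triple $\omega=(x,\nu,\mu)\in K\times K'\times K$ with $\nu\neq0$ and $\mu\neq0$. For $g\in G$ define
\[
c^g(\omega)=\ell\bigl(\nu\, g(\iota x)\bigr)\in\bF,\qquad
\Theta^g(\omega)=\mu\,\theta\bigl(\nu\, g(\iota x)\bigr)\in K .
\]
Both are $\bF$-linear in $g$. A \emph{labeling} gives each node $t$ a label $\omega_t=(x_t,\nu_t,\mu_t)$, with $x_1,\dots,x_n$ distinct. We then regard $x$, $c^g$ and $\Theta^g$ as vectors of length $n$. If $c^g_t=0$ and $\Theta^g_t=0$, then $g(\iota x_t)=0$. Hence
\begin{equation}
c^g\text{ and }\Theta^g\text{ vanish on a common set of }\rho\text{ nodes}\quad\Longrightarrow\quad g=0.
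\label{eq:key}
\end{equation}

\begin{definition}
\label{def:bal}
Given a labeling, let $\cV\subseteq K^n$ be the $K$-span of $x$ and of the vectors $x^i\Theta^g$, where $0\leq i\leq\rho$ and $g\in G$. Let $D=\dim_K\cV$. The labeling is \emph{balanced} if
\begin{enumerate}
\item[{\sf(L1)}] $c^g\neq0$ for every nonzero $g\in G$;
\item[{\sf(L2)}] $a\one+\Tr(w)=0$, with $a\in\bF$ and $w\in\cV$, holds only for $a=0$ and $w=0$;
\item[{\sf(L3)}] $\ip{c^g}{\one}=0$ and $\ip{c^g}{w}=0$ for all $g\in G$ and $w\in\cV$;
\item[{\sf(L4)}] $n-M-1-mD\geq2m$.
\end{enumerate}
\end{definition}

The next proposition turns a balanced labeling into a code. The code is a block-triangular coupling of Reed--Solomon codes, a device familiar from the piggybacking framework \cite{piggy}.

\begin{prop}
\label{prop:code}
If a balanced labeling exists, then for every $\alpha\geq k$ there is a linear $(n,k,k)$ ER code over $\bF$ with parameters $(\alpha,\alpha-1,k\alpha-1)$.
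\end{prop}

\begin{proof}
We construct $\cL$ and $\pi_t$, and then verify the two conditions of Proposition~\ref{prop:dual}.

\textbf{Auxiliary vectors:} By {\sf(L1)}, the code $\Sigma=\{c^g:g\in G\}$ has dimension $M$. By {\sf(L2)} and {\sf(L3)}, the space $\bF\one+\Tr(\cV)$ has dimension $1+mD$ and lies in $\Sigma^\perp$. Its codimension in $\Sigma^\perp$ is
\[
e_0=n-M-1-mD=k-m(D+\rho).
\]
Put $e=\alpha-m(D+\rho)$ and $E=\bF_{q^e}$. Then $e\geq e_0\geq2m$, by {\sf(L4)}. Choose a basis $b^1,\dots,b^{e_0}$ of a complement of $\bF\one+\Tr(\cV)$ in $\Sigma^\perp$, and independent elements $\xi_1,\dots,\xi_{e_0}\in E$. For an $\bF$-linear map $\Lambda:K\to E$, set
\[
z_t=\Lambda(x_t)+\sum_i\xi_ib^i_t .
\]
If $\Lambda$ is uniformly random, then $z_s=z_t$ has probability $q^{-e}$ for each pair $s\neq t$. Since $n\leq q^m$, we have $\binom n2<q^e$. So we can fix $\Lambda$ such that $z_1,\dots,z_n$ are distinct. If $c\in\bF^n$ is orthogonal to $x$ and $z$, then it is orthogonal to every $b^i$. Therefore
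\begin{equation}
c\in\bF^n\text{ is orthogonal to }\one,\ \cV\text{ and }z\quad\Longrightarrow\quad c\in\Sigma .
\label{eq:sigma}
\end{equation}

By {\sf(L1)}, the map $g\mapsto c^g$ has a linear left inverse. Thus there are $g_1,\dots,g_n\in G$ with $\sum_tc^g_t\,g_t=g$ for all $g\in G$. For $0\leq i<\rho$ and $t\in I_n$, define the vector $v^{i,t}=x^i\Theta^{g_t}$. Both $v^{i,t}$ and $xv^{i,t}$ lie in $\cV$, and
\begin{equation}
\sum_{t}c^g_t\,v^{i,t}=x^i\Theta^g .
\label{eq:inverse}
\end{equation}

\textbf{The parity checks:} Fix a $K$-basis $w^1=x,w^2,\dots,w^D$ of $\cV$. Let $\cL$ consist of all tuples
\[
h=(P,\;Z,\;P_2,\dots,P_D,\;Y_0,\dots,Y_{\rho-1}).
\]
Here $P\in K[X]$ and $Z\in E[X]$ have degree at most $r$, and their coefficients of $X^r$ are equal to the same element $a\in\bF$. The $P_b$ and $Y_i$ are polynomials over $K$ of degree less than $r$. Hence
\[
\dim\cL=1+r(mD+e+m\rho)=r\alpha+1 .
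\]
A prime on a polynomial denotes its formal derivative. Put $P_1=XP'-rP$. For $w=\sum_b\kappa_bw^b\in\cV$, put $P[w]=\sum_b\kappa_bP_b$. Define $\pi_t(h)$ as the list of the values
\begin{align}
&P(x_t),\qquad Z(z_t),\label{eq:pi1}\\
&P_b(x_t)-w^b_t\,P'(x_t), && 2\leq b\leq D,\label{eq:pi2}\\
&Y_i(x_t)-\bigl(XP[v^{i,t}]-P[xv^{i,t}]\bigr)'(x_t)+v^{i,t}_t\,P'(x_t), && 0\leq i<\rho.\label{eq:pi3}
\end{align}
This is an $\bF$-linear map into a space of dimension $mD+e+m\rho=\alpha$.

\textbf{Condition (A):} Let $|R|=r$, and write $\Pi_R=\prod_{t\in R}(X-x_t)$. Fix $a\in\bF$. The vanishing of \eqref{eq:pi1}, \eqref{eq:pi2} and \eqref{eq:pi3} for all $t\in R$ prescribes $r$ values of each polynomial in terms of the preceding ones. By interpolation there is exactly one solution. So $\cL_R$ is one-dimensional, and we let $h_R$ be its element with $a=1$.

We now compute $h_R$. From \eqref{eq:pi1}, $P=\Pi_R$ and $Z=\prod_{t\in R}(X-z_t)$. Next,
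\begin{equation}
P[w]=\sum_{t\in R}w_t\,\Pi_{R\setminus\{t\}}\qquad\text{for all }w\in\cV.
\label{eq:Pw}
\end{equation}
For $w=w^b$ with $b\geq2$, this follows from \eqref{eq:pi2} and $\Pi_R'(x_t)=\Pi_{R\setminus\{t\}}(x_t)$. For $w=x$, it is the identity $X\Pi_R'-r\Pi_R=\sum_{t\in R}\bigl(X-(X-x_t)\bigr)\Pi_{R\setminus\{t\}}$. The general case follows by linearity. If $v$ and $xv$ lie in $\cV$, then \eqref{eq:Pw} gives
\[
XP[v]-P[xv]=\sum_{t\in R}v_t(X-x_t)\Pi_{R\setminus\{t\}}=v(R)\,\Pi_R .
\]
So \eqref{eq:pi3} yields $Y_i(x_t)=v^{i,t}(R\setminus\{t\})\,\Pi_R'(x_t)$ for $t\in R$, that is,
\[
Y_i=\sum_{t\in R}v^{i,t}(R\setminus\{t\})\,\Pi_{R\setminus\{t\}} .
\]
In summary, for $h=h_R$ the coefficients of $X^{r-1}$ in $P[w]$, $Z$ and $Y_i$ are, respectively,
\begin{equation}
w(R),\qquad -z(R),\qquad \Phi_i(R):=\sum_{s,t\in R,\ s\neq t}v^{i,t}_s .
\label{eq:top}
\end{equation}

\textbf{Condition (B):} Let $|T|=\rho$, and suppose that $\sum_{j\notin T}c_jh_{T\cup\{j\}}=0$ with $c_j\in\bF$. Put $c_t=0$ for $t\in T$. The coefficient $a$ and the three coefficients in \eqref{eq:top} are linear functions of $h$, so each of them satisfies the same relation. From $a$ we get $\ip{c}{\one}=0$. The first two entries of \eqref{eq:top} then give $\ip{c}{w}=0$ for all $w\in\cV$, and $\ip{c}{z}=0$. By \eqref{eq:sigma}, $c=c^g$ for some $g\in G$.

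The third entry of \eqref{eq:top} gives
\[
0=\sum_{j\notin T}c_j\Phi_i(T\cup\{j\})
=\Phi_i(T)\ip{c}{\one}+\sum_{t\in T}\ip{c}{v^{i,t}}+\sum_{s\in T}\sum_{j}c_jv^{i,j}_s .
\]
The first two terms on the right vanish. By \eqref{eq:inverse}, what remains is
\[
\sum_{s\in T}x_s^i\,\Theta^g_s=0,\qquad 0\leq i<\rho .
\]
This is a nonsingular Vandermonde system over $K$, so $\Theta^g$ vanishes on $T$. Since $c^g$ also vanishes on $T$, \eqref{eq:key} gives $g=0$, and hence $c=0$.
\end{proof}

\section{Finding Balanced Labelings over Small Fields}
\label{sec:label}
The first construction works over every field. It uses some nodes to secure the independence conditions {\sf(L1)} and {\sf(L2)}, and other nodes to enforce the orthogonality condition {\sf(L3)}. We need the minimum distance of generalized Reed--Muller codes \cite{klp}: if a nonzero function $\bF^m\to\bF$ is given by a polynomial of degree at most $b(q-1)$, where $b<m$ is an integer, then it is nonzero at $q^{m-b}$ points or more.

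\begin{prop}
\label{prop:greedy}
Let $r\geq2$, $s=\lceil\log_qr\rceil$ and $m=\lceil\log_qn\rceil+3s$. If $n\geq2r^3(m+1)^2$, then a balanced labeling exists.
\end{prop}

\begin{proof}
We first work with functions on the set of all labels. Let $\cU$ be the $K$-span of the functions $x^i\,\theta(\nu g(\iota x))$, where $0\leq i\leq\rho$ and $g\in G$. These functions do not depend on $\mu$, and $\dim_K\cU\leq rM$. For any labeling, $\cV$ consists of the evaluations of $\kappa x+\mu u$ with $\kappa\in K$ and $u\in\cU$. In particular $D\leq1+rM$. Consider the following four spaces of functions.
\[
\begin{array}{c|c|l|l}
\text{space}&\text{scalars}&\text{spanned by}&\text{dimension at most}\\ \hline
\cE_1&\bF& c^g\quad(g\in G)&M\\
\cE_2&\bF& a+\Tr(\kappa x+\mu u)\quad(a\in\bF,\ \kappa\in K,\ u\in\cU)&1+m+mrM\\
\cE_3&K'&(\iota x)^i\varphi(x)\quad(0\leq i<\rho,\ \varphi:K\to\bF\text{ affine})&M\\
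\cE_4&K& u\,c^g\quad(u\in\cU,\ g\in G)&rM^2
\end{array}
\]

\textbf{Choice of labels:} Let $i\leq\rho$, so that $i<q^s$. Writing $i$ in base $q$ expresses each of $x^i$ and $(\iota x)^i$ as a product of at most $s(q-1)$ functions that are $\bF$-linear in $x$. Hence, for fixed $\nu$ and $\mu$, every $\bF$-coordinate of a function in $\cE_1,\dots,\cE_4$ has degree at most $3s(q-1)$ in the $m$ coordinates of $x$. Since $q^{m-3s}\geq n$, every nonzero function in these spaces is nonzero at some $n$ labels with distinct values of $x$.

An \emph{information set} for a space $\cE$ is a set of $\dim\cE$ labeled nodes on which evaluation is injective, and hence bijective. We choose six disjoint ones: $J_1$ for $\cE_1$, $J_2$ for $\cE_2$, $J_3$ and $J_3'$ for $\cE_3$, and $J_4$ and $J_4'$ for $\cE_4$. The number of nodes needed is at most
\begin{equation}
3M+1+m+mrM+2rM^2\leq M(4+mr+2rM)\leq2rM(m+1+M)\leq2r^3(m+1)^2\leq n .
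\label{eq:count}
\end{equation}
Each set is built greedily. As long as a nonzero function of the space vanishes on the current set, add a node with a label at which this function is nonzero. At every step fewer than $n$ values of $x$ are in use, so the new label can be chosen with a new value of $x$. Finally, give all the remaining nodes unused, distinct values of $x$, and $\nu=\mu=1$.

\textbf{Orthogonality:} Let $(\cE,J,J')$ be $(\cE_3,J_3,J_3')$ or $(\cE_4,J_4,J_4')$. Suppose that weights $\lambda_t$ from the field of scalars of $\cE$ are given for $t\notin J\cup J'$. Consider the system
\[
\sum_{t=1}^n\lambda_t\,\phi(\omega_t)=0\qquad\text{for all }\phi\in\cE
\]
in the remaining weights. Every choice of weights on $J$ extends to exactly one solution, and so does every choice on $J'$. In a uniformly random solution, each weight on $J\cup J'$ is therefore uniform. Since $|J\cup J'|\leq n<q^m$, some solution has no zero weight on $J\cup J'$.

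Apply this first to $\cE_3$, with the $\nu_t$ as weights. This changes $\nu_t$ on $J_3\cup J_3'$, which does not affect the functions in $\cE_3$. We obtain $\sum_t\nu_tg(\iota x_t)\varphi(x_t)=0$ for all $g\in G$ and all affine $\varphi$. Applying $\ell$ shows that every $c^g$ is orthogonal to $\one$ and to $x$.

Apply it next to $\cE_4$, with the $\mu_t$ as weights. This changes $\mu_t$ on $J_4\cup J_4'$, which affects neither the functions in $\cE_4$ nor the vectors $c^g$. We obtain $\ip{c^g}{\mu u}=0$ for all $g\in G$ and $u\in\cU$. This proves {\sf(L3)}.

\textbf{Independence:} The labels on $J_1$ and $J_2$ have not been changed. A nonzero $g\in G$ has fewer than $|K|$ roots, so $c^g$ is nonzero at some label. It is therefore nonzero on $J_1$, which proves {\sf(L1)}.

Suppose that $a+\Tr(\kappa x+\mu u)$ vanishes at all nodes. Then it vanishes on $J_2$, and hence at every label. If $u(x,\nu)\neq0$ for some $x$ and $\nu$, then $\Tr(\mu\,u(x,\nu))$ takes both values $0$ and $1$ as $\mu$ ranges over $K\setminus\{0\}$, because $m\geq2$. This is impossible, so $u=0$. Now $a+\Tr(\kappa x)=0$ for all $x\in K$, which gives $a=0$ and $\kappa=0$. This proves {\sf(L2)}.

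Finally, \eqref{eq:count} and $D\leq1+rM$ give $n-M-1-mD\geq2M\geq2m$, which is {\sf(L4)}.
\end{proof}

When $q$ is larger than $r$ by a suitable factor, the labels can be written down explicitly. We place the nodes on parallel lines in $K$ and obtain orthogonality on each line separately.

\begin{prop}
\label{prop:lines}
Let $r\geq2$, $m\geq2$ and $m+1\leq N\leq q^{m-1}$. Suppose that $I_n$ can be partitioned into groups $J_1,\dots,J_N$ with $(2m+1)r\leq|J_j|\leq q-1$ for all $j$. Then a balanced labeling exists.
\end{prop}

\begin{proof}
Choose $a_1,\dots,a_N\in K$ in distinct additive cosets of $\bF$, such that $a_1=0$ and $1,a_2,\dots,a_m$ is a basis of $K$. Choose nonzero $\eta_1,\dots,\eta_N$ that span $K'$ over $\bF$. For a basis $\epsilon_0,\dots,\epsilon_{m-1}$ of $K$, let
\[
\psi(X)=\sum_{l=0}^{m-1}\epsilon_lX^{2+2\rho l}.
\]
This polynomial has no nonzero root in $\bF$. Within each group $J_j$, choose distinct nonzero elements $\lambda_t\in\bF$, and put $b_t=\prod_{s\in J_j\setminus\{t\}}(\lambda_t-\lambda_s)^{-1}$. By Lagrange interpolation,
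\begin{equation}
\sum_{t\in J_j}b_t\,\phi(\lambda_t)=0\qquad\text{for every }\phi\in K[X]\text{ with }\deg \phi\leq|J_j|-2 .
\label{eq:lagrange}
\end{equation}
Give node $t\in J_j$ the label
\[
x_t=a_j+\lambda_t,\qquad \nu_t=b_t\eta_j,\qquad \mu_t=b_t^{-1}\psi(\lambda_t).
\]

Let $g\in G$. Apply $\ell$ and $\theta$ to the coefficients of $\eta_j\,g(\iota a_j+X)$, and call the results $p_j\in\bF[X]$ and $\tilde p_j\in K[X]$. Both have degree less than $\rho$. For $t\in J_j$ we have
\[
c^g_t=b_t\,p_j(\lambda_t),\qquad \Theta^g_t=\psi(\lambda_t)\,\tilde p_j(\lambda_t).
\]
Hence every $w\in\cV$ has the form
\begin{equation}
w_t=\kappa(a_j+\lambda_t)+\psi(\lambda_t)f_j(\lambda_t),\qquad t\in J_j,
\label{eq:form}
\end{equation}
with $\kappa\in K$ and with $f_j\in K[X]$ of degree less than $2\rho$. On each group, this is a polynomial in $\lambda_t$ of degree at most $2\rho m+1<|J_j|$. We check the four conditions.

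{\sf(L1)}: If $c^g=0$, then every $p_j$ is zero. If $g$ were nonzero, its leading coefficient $y$ would satisfy $\ell(\eta_jy)=0$ for all $j$. This is impossible, because the elements $\eta_jy$ span $K'$.

{\sf(L2)}: If $a\one+\Tr(w)=0$, then for each $j$ the polynomial
\[
a+\Tr(\kappa a_j)+\Tr(\kappa)X+\sum_{l=0}^{m-1}X^{2+2\rho l}\,\Tr(\epsilon_lf_j)
\]
is zero, where the last trace is applied to the coefficients. The terms of the sum over $l$ occupy disjoint ranges of degrees, all above $1$. So $\Tr(\epsilon_lf_j)=0$ for every $l$, and $f_j=0$. Also $\Tr(\kappa)=0$ and $a+\Tr(\kappa a_j)=0$. The case $j=1$ gives $a=0$, and then $j=2,\dots,m$ give $\kappa=0$.

{\sf(L3)}: The product of $p_j$ with the polynomial in \eqref{eq:form} has degree at most $(2m+1)\rho\leq|J_j|-2$, and so does $p_j$ itself. Apply \eqref{eq:lagrange} to each group.

{\sf(L4)}: By \eqref{eq:form}, $D\leq1+2\rho N$. Since $n\geq(2m+1)rN$ and $N\geq m+1$,
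\[
n-M-1-mD\geq(r+2m)N-(m+1)r\geq2m .\qedhere
\]
\end{proof}

The code over $\bF_{16}$ mentioned in Section~\ref{sec:result} is the case $r=3$ and $m=2$, with $16$ groups of size $15$.

\section{Proof of the Main Results}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
For $r=1$, use Example~\ref{ex:basic}. For $r\geq2$, condition \eqref{eq:cond} is the hypothesis of Proposition~\ref{prop:greedy}, and Proposition~\ref{prop:code} with $\alpha=k$ gives the code.

Now assume $n\geq18r^3(\log_2n)^2$. Since $n\geq3$, this implies $n\geq32$ and $r^3\leq n$. For every $q$ we then have
\[
\lceil\log_qn\rceil+3\lceil\log_qr\rceil+1\leq2\log_2n+5\leq3\log_2n,
\]
so \eqref{eq:cond} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:r}]
Example~\ref{ex:basic} covers $r=1$ and $n\leq q$. So let $r\geq2$ and $n>q\geq15r$. In the first two cases below, we split $I_n$ into $N$ groups whose sizes differ by at most one, and apply Propositions~\ref{prop:lines} and~\ref{prop:code}.
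\begin{enumerate}
\item If $n\leq q(q-1)$, take $m=2$ and $N=\min(\lfloor n/(5r)\rfloor,q)$. Then $3\leq N\leq q$, and each group has at least $5r$ nodes. If $N=q$, each group has at most $q-1$ nodes. Otherwise $n<5r(N+1)$, and each group has at most $10r<q$ nodes.
\item If $q(q-1)<n\leq q^3$, take $m=4$ and $N=\lfloor n/(9r)\rfloor$. Then $5\leq N\leq q^3$ and $n<9r(N+1)\leq11rN$. So the group sizes lie between $9r$ and $11r<q$.
\item If $n>q^3$, put $b=\lceil\log_qn\rceil\geq4$. Then $\lceil\log_qr\rceil=1$ and $n>q^{b-1}\geq15^{b-1}r^3\geq2r^3(b+4)^2$. This is \eqref{eq:cond}, so Theorem~\ref{thm:any} applies.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Fix a node $j$ and a set $J$ of $k-2$ other nodes. To each of the remaining $n-k+1$ nodes $f$, assign the subspace $\cW_j\cap\bigl(\cW_f+\sum_{i\in J}\cW_i\bigr)$. The subspaces assigned to distinct nodes $f$ and $f'$ are $\cT_j^{f'}$ and $\cT_j^f$ for $\cB=J\cup\{j,f,f'\}$. By Proposition~\ref{prop:struct}, they have $Q$ elements each and meet only in zero. Counting nonzero vectors in $\cW_j$ gives $(n-k+1)(Q-1)\leq Q^k-1$.

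(b) Fix a node $j$. By helper-independence, it has a single repair space $\cS_j^f$ for each $f\neq j$. Consider the map
\[
\cW_j\longrightarrow\prod_{f\neq j}\cW_j/\cS_j^f .
\]
By Proposition~\ref{prop:struct}, each factor has $Q$ elements, and the map to any $k$ factors is a bijection. The image is therefore an MDS code of length $n-1$, with $Q^k$ words, over an alphabet of size $Q$.

It remains to apply two classical counts. First, restricted to $k+2\leq n-1$ coordinates, this code has minimum distance $3$. The sphere-packing bound gives $1+(k+2)(Q-1)\leq Q^2$, that is, $Q\geq k+1$. Second, consider the $Q^2-1$ nonzero words that vanish on $k-2$ fixed coordinates. Each of the other $n-k+1$ coordinates is zero in $Q-1$ of these words, and no such word is zero in two of those coordinates. Hence $(n-k+1)(Q-1)\leq Q^2-1$, that is, $Q\geq n-k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
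A code with parameters \eqref{eq:gamma} has nodes of $k\log_2(q^\gamma)\geq k$ bits, and Theorem~\ref{thm:any} with $q=2$ attains equality. With helper-independent repair, Theorem~\ref{thm:lower} gives $q^\gamma>n/2$. For the upper bound, the determinant code of mode $k-1$ has parameters \eqref{eq:point} and helper-independent repair over any field with at least $n$ elements \cite[Theorem~1 and Section~III]{dethi}. Take $q=2^{\lceil\log_2n\rceil}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:segment}]
Example~\ref{ex:basic} and Proposition~\ref{prop:code} allow any per-node storage of at least $k$ symbols. So the proofs of Theorems~\ref{thm:any} and~\ref{thm:r} give a code with parameters $(\alpha',\alpha'-1,k\alpha'-1)$ for every $\alpha'\geq k$. Put $\gamma=\alpha-\beta\geq1$. Since $\alpha\geq k\gamma$, we can write $\alpha$ as a sum of $\gamma$ integers, each at least $k$. The direct sum of the corresponding codes has parameters $(\alpha,\alpha-\gamma,k\alpha-\gamma)=(\alpha,\beta,(k-1)\alpha+\beta)$.
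\end{proof}

\appendices
\section{Proof of Proposition~\ref{prop:struct}}
All indices range over $\cB$. For distinct $j$ and $f$, the space $\cS_j^f+\sum_{i\neq j,f}\cW_i$ contains $\cW_f$, by node repair. It therefore contains $k$ nodes, and equals $\cF$. Since $F=\beta+(k-1)\alpha$, the sum must be direct,
\begin{equation}
\cF=\cS_j^f\oplus\bigoplus_{i\neq j,f}\cW_i ,
\label{eq:direct}
\end{equation}
and each summand has the largest dimension allowed. Varying $j$ and $f$ shows that all nodes in $\cB$ have dimension $\alpha$ and all the repair spaces have dimension $\beta$. As $\cS_j^f\subseteq\cW_j$, intersecting \eqref{eq:direct} with $\cW_j$ gives $\cW_j=\cS_j^f\oplus\cT_j^f$. In particular $\dim\cT_j^f=\gamma$.

Next let $j,f,f'$ be distinct, and let $w_j\in\cT_j^{f'}$. Then $w_j$ is a term of a relation $\sum_{i\neq f'}w_i=0$ with $w_i\in\cW_i$. By node repair, $w_f=\sum_{i\neq f}s_i$ with $s_i\in\cS_i^f$. Substituting, we get
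\[
s_{f'}+\sum_{i\neq f,f'}(w_i+s_i)=0 .
\]
By \eqref{eq:direct}, with $f'$ in place of $j$, every term is zero. Thus $w_j=-s_j\in\cS_j^f$, which shows that $\cT_j^{f'}\subseteq\cS_j^f$.

Consequently $\sum_{f'\neq j,f}\cT_j^{f'}$ lies in $\cS_j^f$, and so it meets $\cT_j^f$ only in zero. This holds for every $f\neq j$, so the sum of the $k$ spaces $\cT_j^f$ is direct. Comparing dimensions gives both decompositions. \hfill$\square$

\end{document}
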